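\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\CReLU}{CReLU}
\DeclareMathOperator{\Sigmoid}{Sigmoid}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\bit}{bit}

\title{An Elementary Proof of the Sample Complexity Bounds\\
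for Algorithm Selection Using Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data-driven algorithm design, one can train a neural network to choose the parameters of an algorithm separately for each instance. Cheng, Khalife, Fiedorowicz and Basu bounded the pseudo-dimension of this learning problem for ReLU networks and for linear threshold networks. Their proofs rest on decompositions of the weight space and, through them, on Warren's theorem from real algebraic geometry. We give one short proof for both kinds of networks that uses only calculus and linear algebra. Its main step counts the sign patterns of polynomials by minimizing a penalty function. For ReLU networks we obtain the stated bound in full, with a slightly better dependence on the number $\ell$ of algorithm parameters. For threshold networks we obtain the stated bound plus a term involving $\log\ell$. We show that this term is necessary: without it the statement is false when $\ell$ is very large.
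\end{abstract}

\section{Background and motivation}\label{sec:intro}

The best setting of an algorithm's parameters usually depends on the instance being solved. Data-driven algorithm design treats the choice as a learning problem, and asks how many sample instances are needed before observed performance predicts expected performance~\cite{GR,BDDKSV}. The standard way to answer is to bound the pseudo-dimension of a class of performance measures, or \emph{scores}.

In~\cite{CKFB}, Cheng, Khalife, Fiedorowicz and Basu let a neural network with $W$ parameters, $L$ hidden layers and $U$ hidden neurons map each instance to $\ell$ algorithm parameters. They assume that, for each instance, the score is piecewise polynomial in these $\ell$ parameters, with pieces of degree $\lambda$ separated by $\Gamma$ polynomials of degree $\gamma$. Their main results, Theorems~2.5 and~2.6 there, state the pseudo-dimension bounds
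\begin{align}
&\O\big(W\log(U\gamma\Gamma(\lambda+1))\big) &&\text{for linear threshold networks},\label{eq:old-LT}\\
&\O\big(LW\log(U+\ell)+W\log(\gamma\Gamma(\lambda+1))\big) &&\text{for ReLU networks}.\label{eq:old-ReLU}
\end{align}
The known route to bounds of this kind has three stages.
\begin{enumerate}
\item Warren's theorem~\cite{Warren} bounds the number of sign patterns of a list of polynomials. Its usual proof counts connected components of real algebraic sets, using the theorems of B\'ezout and Sard; see~\cite[Chapters~7 and~8]{AB}.
\item The weight space is cut into regions on which the network is polynomial, and these are refined according to the score. In~\cite{CKFB}, the decomposition for ReLU networks is quoted from~\cite{BMM,BHLM}, and a separate one is built for threshold networks.
\item The numbers of regions are combined by the weighted AM--GM inequality. This gives an implicit inequality for the size of a shattered set, which is solved once for each kind of network.
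\end{enumerate}

\paragraph{Our approach and results.}
We replace all three stages, including the proof of the sign pattern bound, by two lemmas that together take about a page.
\begin{enumerate}
\item For each sign pattern of $m$ polynomials in $n$ variables, we minimize a squared hinge loss plus a small multiple of $\sum_i x_i^{2D+2}$, where $D$ bounds the degrees. The minimizer has the given pattern, and at most $n$ of its hinge terms are nonzero. It therefore solves one of a small number of systems of the form ``$x_i^{2D+1}={}$terms of lower degree'', and counting monomials bounds the number of solutions. No connected components are counted, and no critical point needs to be nondegenerate.
\item We record the count as $(6DK)^n e^{m/K}$, with $K\geq 1$ free. The sample size then appears only in the exponential factor. Multiplying the counts for successive layers and taking logarithms gives a \emph{linear} inequality for the pseudo-dimension, with one summand for each layer.
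\end{enumerate}
Each theorem then follows by listing the signs that one tests while evaluating the network and the score.

This proves~\eqref{eq:old-ReLU} in full (Theorem~\ref{thm:ReLU}). It proves~\eqref{eq:old-LT} with one additional term, of order at most $W\log \ell$ (Theorem~\ref{thm:LT}). That term is absorbed if $\ell$ is fixed or polynomial in the other quantities. For unrestricted $\ell$, no proof can remove it, because Proposition~\ref{prop:lower} is a counterexample to~\eqref{eq:old-LT}. The gap in~\cite{CKFB} is at the step where a polynomial in the $\ell$ sigmoid outputs is written as one rational function. The outputs have $\ell$ different denominators, and the degree estimate there omits the resulting factor $\ell$.

\paragraph{Comparison with prior work.}
The closest earlier argument is that of Bartlett, Harvey, Liaw and Mehrabian~\cite{BHLM}, which~\cite{CKFB} extends. The later framework of Cheng and Basu~\cite{CB} builds on the same decomposition, and the recent bounds of Nguyen and Nguyen~\cite{NN} for hyperparameter tuning also rely on counting connected components. The Goldberg--Jerrum framework~\cite{GJ,BIW} is quick to apply, but it depends on Warren's theorem too. Moreover, a direct application counts all $2^U$ activation patterns and gives a term $WU$ in place of $LW\log U$.

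Several of our ingredients are borrowed. Multiplying counts layer by layer is the method of~\cite{BH,BMM,BHLM}, and describing a function by its sign tests is the viewpoint of~\cite{GJ}. The exponential substitution for sigmoids is due to Bartlett and Williamson~\cite{BW} and is also used in~\cite{CKFB}. The \emph{statement} of Lemma~\ref{lem:signs} is Warren's bound up to constants, and Warren already uses generic levels so that at most $n$ polynomials matter at a time. Perturbing by high pure powers to get a monomial basis is standard in algorithmic real algebraic geometry~\cite{BPR}. Quadratic penalties of our type appear in McShane's proof of the multiplier rule~\cite{McShane} and in support vector machines~\cite{CV}. For zero patterns, as opposed to sign patterns, a proof by dimension counting was given in~\cite{RBG}. Our contributions are the penalty proof of Lemma~\ref{lem:signs}, which we have not seen elsewhere, the short derivation of both theorems from it, and the counterexample.

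\section{Formal statement of results}\label{sec:results}

We write $[k]=\{1,\dots,k\}$. As in~\cite{CKFB}, $\sgn(x)$ is $1$ for $x\geq0$ and $0$ for $x<0$. Constants in $\O(\cdot)$ are absolute unless we say otherwise, and $\log x$ stands for $\max\{1,\ln x\}$.

\subsection{Preliminaries}

\subsubsection{Background from learning theory}

\begin{definition}[Pseudo-dimension]
A class $\F$ of functions $\I\to\R$ \emph{shatters} the pairs $(I_1,s_1),\dots,(I_t,s_t)\in\I\times\R$ if the vector $(\sgn(f(I_j)-s_j))_{j\in[t]}$ takes all $2^t$ values as $f$ ranges over $\F$. The \emph{pseudo-dimension} $\Pdim(\F)$ is the supremum of the $t$ for which such pairs exist.
\end{definition}

Bounds on the pseudo-dimension translate into sample complexity bounds in a standard way~\cite[Chapter~19]{AB}, so we state only the former.

\subsubsection{Neural networks}

\begin{definition}[Neural networks]
Fix an \emph{activation} $\sigma:\R\to\R$ and an \emph{architecture} $[w_0,w_1,\dots,w_L,\ell]$ of positive integers, with $L\geq 1$ and $w_0=d$. The associated network is
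\[
N^\sigma(\x,\w)=(T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1)(\x),
\]
where $\sigma$ acts coordinatewise, $T_i:\R^{w_{i-1}}\to\R^{w_i}$ is affine for $i\in[L]$, and $T_{L+1}:\R^{w_L}\to\R^\ell$ is linear. The vector $\w\in\R^W$ lists the coefficients of all these maps. The \emph{size} is $U=w_1+\dots+w_L$. We call the outputs of $T_i$ the \emph{pre-activations} of layer $i$.
\end{definition}

Note that $L\leq U$ and $\ell w_L\leq W$. Besides $\sgn$, we use the functions $\ReLU(x)=\max\{0,x\}$, $\CReLU(x)=\min\{1,\ReLU(x)\}$ and $\Sigmoid(x)=1/(1+e^{-x})$.

\subsection{Our results}

Let $\I$ be a set of instances, $\P=\prod_{k=1}^\ell[\eta_k,\tau_k]$ a box of algorithm parameters, and $S:\I\times\P\to[0,B]$ a score. Fix any encoder $\Enc:\I\to\R^d$ and a \emph{squeezing function} $\sigma':\R\to[0,1]$. Given $I$, the network with weights $\w$ selects the point $\p=\p(I,\w)\in\P$ defined by
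\[
p_k=\eta_k+(\tau_k-\eta_k)\,\sigma'(y_k),\qquad \y=N^\sigma(\Enc(I),\w).
\]
The class to be learned is $\F^S_{N^\sigma,\sigma'}=\{I\mapsto S(I,\p(I,\w)) : \w\in\R^W\}$.

\begin{theorem}\label{thm:LT}
Let $\Gamma,\gamma\geq1$ and $\lambda\geq0$ be integers. Suppose that every $I\in\I$ has polynomials $\psi_1,\dots,\psi_\Gamma$ on $\R^\ell$ of degree at most $\gamma$ with the following property: on each subset of $\P$ obtained by prescribing their signs, $S(I,\cdot)$ agrees with a polynomial of degree at most $\lambda$. Then
\[
\Pdim\big(\F^S_{N^{\sgn},\Sigmoid}\big)=\O\big(W\log U+\ell w_L\log(\ell\gamma\Gamma(\lambda+1))\big).
\]
In particular, \eqref{eq:old-LT} holds whenever $\ell\leq(2U\gamma\Gamma(\lambda+1))^c$, with a constant depending only on $c$.
\end{theorem}

\begin{theorem}\label{thm:ReLU}
If $S$ satisfies the hypothesis of Theorem~\ref{thm:LT}, then
\[
\Pdim\big(\F^S_{N^{\ReLU},\CReLU}\big)=\O\big(LW\log U+W\log(\ell\gamma\Gamma(\lambda+1))\big).
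\]
In particular, \eqref{eq:old-ReLU} holds for all values of the parameters.
\end{theorem}

In the hypothesis, zero may be counted as a sign of its own; the proofs cover both conventions. The next result, which is not used in either proof, shows that the term $\ell w_L\log\ell$ in Theorem~\ref{thm:LT} cannot be dropped.

\begin{proposition}\label{prop:lower}
For every integer $q\geq1$ there are a score $S$ with $\Gamma=\gamma=1$ and $\lambda=0$, an injective encoder, and an architecture with $L=1$, $U=2q$ and $\ell=2^{q+1}$, such that
\[
\Pdim\big(\F^S_{N^{\sgn},\Sigmoid}\big)\geq WU/160 .
\]
\end{proposition}

For this family $WU$ has the same order as $\ell w_L\log\ell$, whereas~\eqref{eq:old-LT} would give $\O(W\log U)$. The two lemmas are proved in Appendix~\ref{app:lemmas}, and the three results above in Appendix~\ref{app:proofs}.

\section{Application to branch-and-cut}

The motivating application in~\cite{CKFB} is the choice of a Chv\'atal--Gomory cut for an integer program with $m$ constraints. The cut is specified by a multiplier in $[0,1]^m$, and the score is the size of the resulting branch-and-bound tree. This score is constant on the cells of an arrangement of $M$ hyperplanes, where $M$ depends on the magnitude of the data~\cite[Lemma~3.2]{BPSV}. With $\ell=m$, $\Gamma=M$, $\gamma=1$ and $\lambda=0$, our theorems give
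\[
\O\big(W\log U+mw_L\log(mM)\big)\qquad\text{and}\qquad\O\big(LW\log U+W\log(mM)\big)
\]
for threshold and ReLU networks, respectively. The second bound implies its counterpart in~\cite[Proposition~3.3]{CKFB}, and the first does so when $m\leq M$. For the value of $M$ used there, this condition holds for every integer constraint matrix without a zero row.

\section{Discussions and open questions}

Our argument counts sign patterns directly, which is all that a shattering argument needs. Warren's original theorem says more, since it also bounds the number of connected components, and we make no claim about those. Polynomiality is essential only where we count the solutions of the stationarity equations. It would be interesting to know whether another regularizer makes this count equally easy for networks with sigmoid hidden layers.

\appendix

\section{Auxiliary lemmas}\label{app:lemmas}

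\begin{lemma}\label{lem:signs}
Let $f_1,\dots,f_m$ be polynomials on $\R^n$ of degree at most $D$, where $D\geq1$ is an integer. For every $K\geq1$, the vector $(\sgn f_1(\x),\dots,\sgn f_m(\x))$ takes at most $(6DK)^ne^{m/K}$ values.
\end{lemma}

\begin{proof}
Choose one witness point for each value. After adding a small positive constant to every $f_j$, the witnesses keep their values and no $f_j$ vanishes at a witness. We can thus index the witnesses $\vv^\alpha$ by distinct vectors $\alpha\in\{-1,1\}^m$, and find $\varepsilon>0$ with $\alpha_jf_j(\vv^\alpha)\geq2\varepsilon$ for all $\alpha$ and $j$. Put $\rho(\x)=\sum_{i=1}^n x_i^{2D+2}$ and $R=\max_\alpha\rho(\vv^\alpha)$.

\emph{Margins.} Choose $a_1,\dots,a_m\in[\varepsilon,2\varepsilon]$ so that no point satisfies $n+1$ of the equations $|f_j(\x)|=a_j$. Almost every choice works, because the image of a polynomial map $\R^n\to\R^{n+1}$ has measure zero. (The image of a cube is covered by $k^n$ balls of radius proportional to $1/k$, for every $k$.) Since $\{\rho\leq R\}$ is compact, there is $\delta>0$ with $\delta R<\varepsilon^2$ and
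\begin{equation}\label{eq:gap}
\sum_{j\in J}\big(a_j-|f_j(\x)|\big)^2>\delta R\qquad\text{whenever $\rho(\x)\leq R$, $J\subseteq[m]$ and $|J|>n$.}
\end{equation}

\emph{Minimization.} For each $\alpha$ that indexes a witness, the function
\[
F_\alpha(\x)=\delta\rho(\x)+\sum_{j=1}^m\max\{0,\,a_j-\alpha_jf_j(\x)\}^2
\]
is continuously differentiable and tends to infinity with $\|\x\|$. Let $\x^\alpha$ be a minimizer. All hinge terms vanish at $\vv^\alpha$, so $F_\alpha(\x^\alpha)\leq\delta R$. This has two consequences. First, each hinge term at $\x^\alpha$ is below $\varepsilon^2$, so $\alpha_jf_j(\x^\alpha)>0$ for all $j$. Hence the points $\x^\alpha$ are distinct. Second, $\rho(\x^\alpha)\leq R$ and the hinge terms sum to at most $\delta R$, so by~\eqref{eq:gap} the set $J=\{j:\alpha_jf_j(\x^\alpha)<a_j\}$ has at most $n$ elements. The condition $\nabla F_\alpha(\x^\alpha)=0$ says that $\x^\alpha$ solves
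\begin{equation}\label{eq:stationary}
x_i^{2D+1}=\frac{1}{(D+1)\delta}\sum_{j\in J}\big(\alpha_ja_j-f_j(\x)\big)\frac{\partial f_j}{\partial x_i}(\x),\qquad i\in[n].
\end{equation}

\emph{Counting.} The right-hand sides of~\eqref{eq:stationary} have degree below $2D+1$. On the solution set, a monomial divisible by some $x_i^{2D+1}$ therefore equals a polynomial of lower total degree. By induction, every polynomial agrees on that set with a linear combination of the $(2D+1)^n$ monomials whose exponents are all at most $2D$. Polynomials interpolate arbitrary values on any finite set, so~\eqref{eq:stationary} has at most $(2D+1)^n$ solutions. The system is determined by $J$ and $(\alpha_j)_{j\in J}$. Hence the number of points $\x^\alpha$ is at most
\[
(2D+1)^n\sum_{k=0}^n2^k\binom mk\leq(3D)^n(2K)^n\sum_{k=0}^m\binom mkK^{-k}\leq(6DK)^ne^{m/K}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rounds}
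Let $h:\I\times\R^W\to\R$. For $i\in[r]$, fix positive integers $n_i,m_i,D_i$ and an arbitrary map $\theta^i:\R^W\to\R^{n_i}$. Suppose that for each $(I,s)\in\I\times\R$, the bit $\sgn(h(I,\w)-s)$ is determined by the answers to $r$ rounds of questions about $\w$ of the following kind. Round $i$ asks for $\sgn f(\theta^i(\w))$ for at most $m_i$ polynomials $f$ of degree at most $D_i$, which depend only on $I$, $s$ and the answers in earlier rounds. Then
\[
\Pdim\big(\{h(\cdot,\w):\w\in\R^W\}\big)\leq6\sum_{i=1}^rn_i\ln(12\,r\,m_iD_i).
\]
\end{lemma}

\begin{proof}
Take $t$ shattered pairs and ask their questions side by side. Once all earlier answers are fixed, round $i$ concerns a fixed list of at most $tm_i$ polynomials. By Lemma~\ref{lem:signs} with $K=2rm_i$, it has at most $(12rm_iD_i)^{n_i}e^{t/(2r)}$ outcomes. The answers determine all $t$ bits, so
\[
2^t\leq e^{t/2}\prod_{i=1}^r(12rm_iD_i)^{n_i}.
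\]
Take logarithms and use $\ln2-\frac12>\frac16$.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

We apply Lemma~\ref{lem:rounds} to $h(I,\w)=S(I,\p)$, where $\p=\p(I,\w)$. Fix $(I,s)$. In both proofs, round $i\in[L]$ asks for the signs of the pre-activations of layer $i$, and the last two rounds are as follows. The \emph{piece round} asks for the signs of $\pm\psi_1(\p),\dots,\pm\psi_\Gamma(\p)$. These identify a polynomial $\psi_0$ of degree at most $\lambda$ with $S(I,\p)=\psi_0(\p)$. The \emph{value round} asks for $\sgn(\psi_0(\p)-s)$, which is the required bit. It remains to express the questions by polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:LT}]
In round $i\in[L]$, the input to layer $i$ is known: it is $\Enc(I)$ or the list of answers to the previous round. The pre-activations are thus linear in the coefficients of $T_i$, which we take as $\theta^i(\w)$.

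After round $L$ we know the output $\z\in\{0,1\}^{w_L}$ of the last hidden layer. For the last two rounds, use the $\ell w_L$ variables $\theta_{kj}=e^{-A_{kj}}$, where $A$ is the matrix of $T_{L+1}$. Then
\[
p_k=\eta_k+\frac{\tau_k-\eta_k}{Q_k},\qquad\text{where}\quad Q_k=1+\prod_{j:\,z_j=1}\theta_{kj}>0 .
\]
If a polynomial $\psi$ has degree at most $g$, then $(Q_1\cdots Q_\ell)^g\,\psi(\p)$ has the same sign as $\psi(\p)$, and it is a polynomial in these variables of degree at most $g\ell w_L$. So Lemma~\ref{lem:rounds} applies with $r=L+2\leq3U$ and the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
Round & Variables $n_i$ & Questions $m_i$ & Degree $D_i$\\
\midrule
Layer $i\in[L]$ & $(w_{i-1}+1)w_i$ & $U$ & $1$\\
Piece & $\ell w_L$ & $2\Gamma$ & $\gamma\ell U$\\
Value & $\ell w_L$ & $1$ & $(\lambda+1)\ell U$\\
\bottomrule
\end{tabular}
\end{center}
The first $L$ rounds contribute $\O(W\log U)$ in total, and the last two contribute $\O(\ell w_L\log(U\ell\gamma\Gamma(\lambda+1)))$. The claim follows because $\ell w_L\leq W$.
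\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ReLU}]
Take $\theta^i(\w)=\w$ in every round. We have $\ReLU(x)=\sgn(x)\,x$. By induction on $i\leq L+1$, the answers to the first $i-1$ rounds therefore express the outputs of $T_i$ as known polynomials in $\w$ of degree at most $i$. After round $L$, insert a \emph{clipping round} that asks for the signs of $y_k$ and $y_k-1$ for $k\in[\ell]$. It tells us whether $\CReLU(y_k)$ equals $0$, $y_k$ or $1$. Each $p_k$ is then a known polynomial in $\w$ of degree at most $L+1\leq 2U$. So Lemma~\ref{lem:rounds} applies with $r=L+3\leq4U$ and the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
Round & Variables $n_i$ & Questions $m_i$ & Degree $D_i$\\
\midrule
Layer $i\in[L]$ & $W$ & $U$ & $U$\\
Clipping & $W$ & $2\ell$ & $2U$\\
Piece & $W$ & $2\Gamma$ & $2U\gamma$\\
Value & $W$ & $1$ & $2U(\lambda+1)$\\
\bottomrule
\end{tabular}
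\end{center}
The first $L$ rounds contribute $\O(LW\log U)$ in total, and the last three contribute $\O(W\log(U\ell\gamma\Gamma(\lambda+1)))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
As in the lower bounds of~\cite{Maass,BMM}, each weight will store many bits, and part of the input will select which weights are read.

Let $H=2^q$ and $Z=\{0,\dots,H-1\}$, and write $u=\sum_{b=1}^q2^{b-1}\bit_b(u)$ for $u\in Z$. The instances are the $t=q^2H$ triples $(i,u,b)\in[q]\times Z\times[q]$, with
\[
\Enc(i,u,b)=(\mathbf e^i,\bit_1(u),\dots,\bit_q(u),b)\in\R^{2q+1},
\]
where $\mathbf e^i$ is the $i$-th unit vector of $\R^q$. Let $\P=[0,1]^{2H}$, with coordinates $p_k^+$ and $p_k^-$ for $k\in Z$, and define
\[
S\big((i,u,b),\p\big)=\sgn\Big(\sum_{k\in Z}\bit_b(k)\,(p_k^+-p_k^-)-\frac12\Big).
\]
This score satisfies the hypothesis of Theorem~\ref{thm:LT} with $\Gamma=\gamma=1$ and $\lambda=0$. The architecture $[2q+1,2q,2H]$ has $U=2q$ and $W=4q(q+1)+4qH\leq8qH$.

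Let the hidden layer copy the first $2q$ inputs, using $\sgn(x-\frac12)=x$ for $x\in\{0,1\}$. Take any permutations $\pi_1,\dots,\pi_q$ of $Z$ and any $c>0$. The numbers
\[
y_k^\pm=c\,\big(u-\pi_i(k)\pm\tfrac12\big)
\]
are linear functions of the hidden layer: put weight $c(-\pi_j(k)\pm\frac12)$ on its $j$-th neuron and weight $c\,2^{j-1}$ on its $(q+j)$-th neuron, for $j\in[q]$. As $c\to\infty$, the difference $\Sigmoid(y_k^+)-\Sigmoid(y_k^-)$ tends to $1$ if $\pi_i(k)=u$ and to $0$ otherwise. For large $c$, the score of every instance $(i,u,b)$ is therefore $\bit_b(\pi_i^{-1}(u))$. These scores determine the permutations. Hence the class contains at least $(H!)^q\geq H^{qH/2}=2^{t/2}$ functions.

Let $v$ be the pseudo-dimension of the class. All its functions take values in $\{0,1\}$, so $v$ is also its VC dimension. Sauer's lemma~\cite{Sauer} says that a class of $\{0,1\}$-valued functions on $t$ points with VC dimension $v$ has at most $\sum_{k\leq v}\binom tk$ members. Thus
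\[
2^{t/2}\leq\sum_{k=0}^v\binom tk\leq10^v\sum_{k=0}^t\binom tk10^{-k}=10^v(1.1)^t .
\]
Since $\sqrt2/1.1>10^{1/10}$, we conclude that $v\geq t/10=q^2H/10\geq WU/160$.
\end{proof}

\end{document}
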